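# Sharing the Count Is Almost Enough: Exact Regret for Equivalent Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Search over language produces many actions that differ only in wording. Zhang et al. (2026) proved that if equivalent actions share an exploration count but keep separate value estimates, UCB has regret $2\log T\sum_c1/\Delta_c+o(\log T)$. We determine what the remainder hides. For every fixed instance it is $O(1)$, and under a nonarithmetic condition we compute its limit. The cost of not pooling the estimates is then a constant that does not depend on the gaps. We also give a two-sided finite-time formula for arbitrary group sizes. It yields regret $O(\sqrt{KT\log T}+M)$ for $M$ actions in $K$ groups. It also shows that, with noisy rewards, sharing among $m$ copies saves a factor $m$ if and only if $m=o(\log T)$. Finally, we give regret limits for groups whose members are not equivalent. None of the theorems requires a unique optimal action.

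## 1 Introduction

Upper confidence bound rules use visit counts to decide where to explore (Auer et al., 2002). When one strategy appears as many actions, every copy receives its own bonus. Zhang et al. (2026) call this *count fragmentation* and study a minimal repair, in which copies share a counter and nothing else. Their Theorem 1 treats a fixed bandit with a unique optimal action and shows that the repair removes the group sizes from the coefficient of $\log T$.

However, the group sizes must reappear somewhere. An action with few samples now receives the small bonus of a well-sampled group, and the group is represented by the largest of many noisy estimates. The finite-time bound of Zhang et al. charges $2m_c/\Delta_c$ for this effect in a group of size $m_c$ and gap $\Delta_c$. If that charge were accurate, small gaps would make every copy expensive.

We show that *the cost of a copy does not grow as the gap shrinks*. Inside a group the rule is greedy, and it changes action only when the best estimate is at a record low. This lets us express the regret through first-passage times of random walks. Our contributions are:

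- We sharpen the remainder from $o(\log T)$ to $O(1)$ for all reward laws, and to an explicit constant plus $o(1)$ in the nonarithmetic case (Theorem 1).
- We give a finite-time regret formula whose error bounds hold uniformly over reward laws, gaps and group sizes (Theorem 2).
- We identify the regret limits when the grouping is inexact (Theorem 3).

## 2 Preliminaries

### 2.1 UCB with shared counts

There are $M$ actions, partitioned into groups $\mathcal C_1,\dots,\mathcal C_K$ of sizes $m_c$. All rewards are independent. Those in group $c$ have law $P_c$ on $[0,1]$, with mean $\mu_c$ and variance $\sigma_c^2$. Put $\mu_*=\max_c\mu_c$ and $\Delta_c=\mu_*-\mu_c$, and let $m_*<M$ be the number of optimal actions. Sums over $c$ run over suboptimal groups.

After trying each action once, the rule selects at round $t$ an action maximizing
$$
\widehat\mu_a(t-1)+\sqrt{\frac{2\log t}{N_{c(a)}(t-1)}}.
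$$
Here $\widehat\mu_a$ averages the $N_a$ rewards of action $a$ alone, and $N_{c(a)}$ counts the selections of its whole group. Ties may be broken by any rule that uses neither future rewards nor the horizon. The regret is $R_{\rm share}(T)=\sum_c\Delta_c\,\mathbb EN_c(T)$.

Different groups may have the same law, so two reference rules are special cases. Splitting all groups into singletons gives UCB1, with regret $R_{\rm ind}$. Setting every $m_c=1$ describes the rule that pools rewards as well as counts, with regret $R_{\rm pool}$.

### 2.2 Random walks

Let $W_n$ be a sum of $n$ independent centered rewards from a law $P$ on $[0,1]$, and let $\nu(y)=\inf\{n\ge1:W_n<ny\}$. We use three classical results.

**Maximal inequalities** (Hoeffding, 1963, in maximal form). For $x,y>0$,
$$
\Pr\Big(\max_{n\le k}W_n\ge x\Big)\le e^{-2x^2/k},\qquad
\Pr(\exists n\ge k:W_n\ge ny)\le e^{-2ky^2}.\tag{1}
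$$
The same bounds hold for $-W$.

**The Spitzer–Baxter identity** (Feller, 1971, XII.7 and XVIII.3). For $0\le z<1$, $\theta\ge0$ and $\nu=\nu(y)$,
$$
1-\mathbb E\big[z^\nu e^{\theta(W_\nu-\nu y)};\nu<\infty\big]
=\exp\Big(-\sum_{n\ge1}\frac{z^n}{n}\mathbb E\big[e^{\theta(W_n-ny)};W_n<ny\big]\Big).\tag{2}
$$
It remains true if $W_n<ny$ is replaced by $W_n\le ny$ both here and in the definition of $\nu$. Taking $\theta=0$ gives
$$
\sum_{n\ge0}z^n\Pr(\nu(y)>n)=\exp\Big(\sum_{n\ge1}\frac{z^n}{n}\Pr(W_n\ge ny)\Big).\tag{3}
$$
In particular, for $y>0$,
$$
\psi(y):=\mathbb E\nu(y)=\exp\Big(\sum_{n\ge1}\frac1n\Pr(W_n\ge ny)\Big).\tag{4}
$$

**The nonlinear renewal theorem** (Lai and Siegmund, 1977; Woodroofe, 1982, Theorem 4.1). Let $U_s$ be a random walk whose steps have finite positive mean and are nonarithmetic, that is, not concentrated on any $\lambda\mathbb Z$. Let $\Lambda$ be its first positive value. Let $\zeta_s$ be random variables such that $(U_r,\zeta_r)_{r\le s}$ is independent of the later steps. Suppose that $\zeta$ is *slowly changing*:

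- $s^{-1}\max_{r\le s}|\zeta_r|\to0$ in probability;
- for each $\varepsilon>0$ there is $\delta>0$ with $\Pr(\max_{0\le r\le\delta s}|\zeta_{s+r}-\zeta_s|\ge\varepsilon)<\varepsilon$ for all large $s$.

Then, as $x\to\infty$, the excess of $U_s+\zeta_s$ at its first passage above $x$ converges in distribution. The limit has density $\Pr(\Lambda>u)/\mathbb E\Lambda$ on $u>0$.

## 3 How Much Regret Remains After Counts Are Shared

We begin with a fixed instance. For a suboptimal group $c$, consider the walk with steps $(\mu_*+\mu_c)/2-X$, where $X\sim P_c$. Call the group *nonarithmetic* if these steps are. This covers every atomless law, and every nondegenerate Bernoulli law with $\mu_*+\mu_c$ irrational. Let $\Lambda_c$ be the first positive value of the walk, and set $\omega_c=\mathbb E\Lambda_c^2/\mathbb E\Lambda_c$.

If $\sigma_c>0$, the rule almost surely abandons all but one action of the group (Lemma 4). The expected reward deficit of the abandoned actions is
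$$
d_c=\mathbb E\sum_{a\in\mathcal C_c:\,N_a(\infty)<\infty}N_a(\infty)\big(\mu_c-\widehat\mu_a(\infty)\big).
$$

**Theorem 1 (Exact regret of count sharing).** *For every fixed instance, as $T\to\infty$,*
$$
R_{\rm share}(T)=2\log T\sum_c\frac1{\Delta_c}+O(1).
$$
*If all suboptimal groups are nonarithmetic, then*
$$
R_{\rm share}(T)=\sum_c\Big[\frac{2\log T-\sigma_c^2}{\Delta_c}+\omega_c+2d_c\Big]+o(1),
$$
*where $d_c$ is finite, and is positive exactly when $m_c\ge2$. In this case*
$$
R_{\rm share}(T)-R_{\rm pool}(T)\longrightarrow2\sum_cd_c .
$$

Some condition is needed for convergence. With deterministic rewards, deterministic tie-breaking and one suboptimal group, $R_{\rm share}(T)/\Delta_c$ is an integer, so the remainder oscillates.

If ties follow a fixed order, the sequence of choices inside a group depends only on that group's rewards. Then $d_c=d(P_c,m_c)$ does not depend on any gap. For atomless laws it has a closed form under any tie-breaking rule.

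**Proposition 1 (Price of separate estimates).** *Let $P$ be atomless with variance $\sigma^2$. For $y<0$, put*
$$
q(y)=\exp\Big(-\sum_{n\ge1}\frac{\Pr(W_n<ny)}n\Big),\qquad
B(y)=\sum_{n\ge1}\frac{\mathbb E[-W_n;W_n<ny]}n .
$$
*For $m\ge2$,*
$$
d(P,m)=m\int_{-\infty}^0q(y)B(y)\,\mathrm d\big[(1-q(y))^{m-1}\big].
$$
*As $m\to\infty$, $d(P,m)\sim m\sigma^2/h$, where $h$ is the mean of the first nonnegative term of $W_1,W_2,\dots$.*

**Arbitrarily many copies.** We next drop the requirement that the instance be fixed. With $\psi_c$ given by (4) for the law $P_c$, define
$$
\phi_c(x)=\inf_{0<y<\Delta_c}\max\Big\{\frac2{(\Delta_c-y)^2},\;x\psi_c(y)\Big\},\qquad
s_c^*=\phi_c\Big(\frac{m_c}{\log T}\Big)\log T .
$$
The first term measures the samples needed to bring the bonus down to $\Delta_c-y$. The second measures those needed to bring every estimate in the group below $\mu_c+y$.

**Theorem 2 (Regret for all group sizes).** *There is an absolute constant $C$ such that, for every instance, every $T\ge\max\{M,3\}$ and every suboptimal group $c$,*
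$$
1-\frac{C}{(\log T)^{1/4}}-C\sqrt{\frac{m_*S}{T}}
\;\le\;\frac{\mathbb EN_c(T)}{s_c^*}\;\le\;1+\frac{C}{(\log T)^{1/4}},
\qquad S=\sum_cs_c^* .
$$
*The same bounds therefore hold for $R_{\rm share}(T)/\sum_c\Delta_cs_c^*$.*

**Corollary 1 (Copies enter additively).** *In the setting of Theorem 2, with $\kappa_T=1+C(\log T)^{-1/4}$,*
$$
R_{\rm share}(T)\le\kappa_T\sum_c\Big(\frac{2\log T}{\Delta_c}+2m_c\Big),\qquad
R_{\rm share}(T)\le\kappa_T\big(\sqrt{8KT\log T}+2M\big).
$$

For comparison, Zhang et al. bound the regret of group $c$ by $8\log T/\Delta_c+2m_c/\Delta_c+(m_c+3)\Delta_c$. That gives the gap-free rate $\sqrt{KT\log T}+\sqrt{MT}$. Corollary 1 replaces $\sqrt{MT}$ by $M$, which is the worst-case order of the initialization cost.

**Corollary 2 (Range of the factor-$m$ saving).** *Fix the laws and the optimal groups, and give every suboptimal group $m=m(T)=o(T/\log T)$ actions. Then*
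$$
\frac{R_{\rm ind}(T)}{R_{\rm share}(T)}\sim m\,\frac{\sum_c2/\Delta_c}{\sum_c\Delta_c\,\phi_c(m/\log T)} .
$$
*If some suboptimal group has $\sigma_c>0$, this ratio is asymptotic to $m$ if and only if $m=o(\log T)$. If $m/\log T\to\infty$, then $R_{\rm share}(T)\sim m\sum_c\Delta_c\psi_c(\Delta_c)$ and the ratio has order $\log T$.*

**Extension to inexact groups.** Finally, let each action have its own law on $[0,1]$, with mean $\mu_a$. The partition is arbitrary, and regret is measured against $\mu_*=\max_a\mu_a$. Let $\overline X_{a,n}$ be the average of the first $n$ potential rewards of action $a$.

**Theorem 3 (Regret under an inexact grouping).** *Fix such an instance. Almost surely, the actions of group $c$ that are selected infinitely often have a common, possibly random, mean $\lambda_c$. For atomless laws, $\lambda_c$ is the mean of the action in $\mathcal C_c$ that maximizes $\inf_n\overline X_{a,n}$. For all laws,*
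$$
R_{\rm share}(T)/T\longrightarrow\mu_*-\mathbb E\max_{1\le c\le K}\lambda_c .
$$
*If no group contains both optimal and suboptimal actions, then*
$$
R_{\rm share}(T)=2\log T\sum_c\mathbb E\Big[\frac1{\mu_*-\lambda_c}\Big]+o(\log T).
$$

Grouping errors among suboptimal actions thus change only the constant. In contrast, suppose the laws are atomless with support $[0,1]$ and a unique optimal action shares its counter. With positive probability another member of its group has a larger $\inf_n\overline X_{a,n}$, so the regret is linear.

Appendix A collects common tools. Appendix B proves Theorem 2 and its corollaries, Appendix C proves Theorem 1 and Proposition 1, and Appendix D proves Theorem 3.

## 4 Related Work

**Precise analyses of UCB.** For independent counts, Fan and Glynn (2022) prove strong laws and central limit theorems. Ren and Zhang (2024) give finite-time bounds with sharp leading constants. Han et al. (2024) approximate the regret under Gaussian rewards with vanishing relative error, including small-gap regimes that our lower bound does not cover. In these works each estimate uses all the samples in its count. For singleton groups, the constant in Theorem 1 is of the classical nonlinear renewal type. Our contribution concerns larger groups, for which the only earlier analysis of this rule that we know is that of Zhang et al. (2026). Pandey et al. (2007) and Pesquerel et al. (2021) exploit group structure with different algorithms.

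**Greedy selection and boundary crossing.** Bayati et al. (2020) analyze greedy bandit policies through the probability that a running average never crosses a level. Li et al. (2023) describe greedy ranking and selection through minima of running averages and sums of crossing times. Lemma 1 is a version of their observation. We add estimates for a moving boundary and for the rare paths on which the greedy choice settles late, which control the expected regret to $o(1)$.

## 5 Conclusion

On a fixed instance, sharing counts achieves the regret of full pooling up to a bounded term. Across instances, copies carry an additive cost that stays bounded as the gaps shrink, and it overtakes the exploration cost once there are more than logarithmically many of them. These results concern a given partition in a bandit. They do not cover graded pseudo-counts learned during search.

## A Setup and Common Tools

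### A.1 One group in its own time

Every group is selected infinitely often, as Zhang et al. observe. A group with a bounded count has a bonus of order $\sqrt{\log t}$, which would eventually exceed the index $o(\sqrt{\log t})$ of every group with an unbounded count.

Fix a group and drop its subscript. Let $W_{a,n}$ be the sum of the first $n$ centered potential rewards of action $a$, with crossing times $\nu_a(y)$. These walks are independent. After $s\ge m$ selections of the group, let $n_a(s)$ be the count of $a$, and put
$$
\bar\xi_a(s)=\frac{W_{a,n_a(s)}}{n_a(s)},\quad
G_s=\max_a\bar\xi_a(s),\quad
Y_s=\min_{m\le r\le s}G_r,\quad
F(y)=\sum_a\nu_a(y).
$$
Let $a_s$ be the action used at the group's next selection, so that $\bar\xi_{a_s}(s)=G_s$. Call $s>m$ a *switch* if $a_s\ne a_{s-1}$.

Let $V_s$ be the sum of the first $s$ centered rewards observed in the group. Each new reward has law $P$ and is independent of the history, whichever action is used. Hence $V$ is a random walk with the law of $W$, and its increments after time $s$ are independent of $(V_r,G_r)_{r\le s}$.

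**Lemma 1 (Greedy paths).** *The following hold for arbitrary reward sequences.*

1. *$G_s\ge V_s/s$.*
2. *$\bar\xi_a(s)\le Y_s$ for all $a\ne a_s$. At a switch, $G_s=Y_s$.*
3. *$\inf\{s\ge m:G_s<y\}=F(y)$, and $n_a(s)\le\nu_a(y)$ whenever $s\le F(y)$.*

*Proof.* Part 1 compares a maximum with a weighted average.

The inequality in part 2 is clear at $s=m$. If it holds at $s$, then at most one mean exceeds $Y_s$ at time $s+1$. So every action other than $a_{s+1}$ has mean at most $\min\{Y_s,G_{s+1}\}=Y_{s+1}$. At a switch, $G_s=\bar\xi_{a_s}(s-1)\le Y_{s-1}$.

For part 3, no action with mean below $y$ is selected while $G\ge y$. Thus $n_a\le\nu_a(y)$ up to the first time that $G<y$. At that time all means are below $y$, so equality holds for every $a$. If there is no such time, the counts are unbounded and $F(y)=\infty$. ∎

**Lemma 2 (Long runs).** *For $y>0$ and integers $s\ge m$, $k\ge0$,*
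$$
\Pr(G_r\ge y\text{ for all }s\le r\le s+k)\le\Pr(F(y)>s)+e^{-2ky^2}.
$$

*Proof.* Suppose the event holds and $F(y)\le s$. Let $\rho$ be the last time before $s$ with $G_\rho<y$. On $(\rho,s+k]$ we have $G_r\ge y>Y_r$, so there is no switch. One action therefore receives all these samples, and its mean moves from below $y$ to at least $y$. This forces $V_{s+k}-V_\rho\ge(s+k-\rho)y$. Now apply (1) to the increments of $V$ read backwards from the fixed time $s+k$. ∎

The last term in Lemma 2 has no factor $m$. This is what removes the charge $m/\Delta$.

### A.2 The competing index

Write $L=\log T$. Fix an optimal group, and let $t^\dagger$ be the last round after initialization at which its largest index is below $\mu_*$, or $0$ if there is none. By Lemma 1(1) and Hoeffding's inequality, round $t$ has this property with probability at most
$$
\sum_{s<t}\Pr\big(V_s<-\sqrt{2s\log t}\big)\le t^{-3}.
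$$
Thus $\mathbb Et^\dagger\le\sum_{t\ge3}t^{-2}\le1$.

For a suboptimal group, define
$$
s_0=\frac{2L}{\Delta^2},\qquad b(s)=\Delta-\sqrt{\frac{2L}s},\qquad
H=\#\{(a,n):n\ge1,\ W_{a,n}\ge n\Delta/2\}.
$$
By (1), $H$ has finite moments of all orders. If $s\ge m$ and the group's $(s+1)$-th selection occurs in a round of $(t^\dagger,T]$, then
$$
G_s\ge b(s).\tag{5}
$$
For $s\ge4s_0$ we have $b(s)\ge\Delta/2$, so each such $s$ satisfying (5) gives a distinct pair $(a_s,n_{a_s}(s))$ counted by $H$. Therefore
$$
N_c(T)\le4s_0+m+1+t^\dagger+H.\tag{6}
$$

**Lemma 3 (A late round with small indices).** *Let $2m_*\le w\le T$ be an integer, and let $\delta=6\sqrt{Lm_*/w}$. Outside an event of probability at most $2\sum_c\mathbb EN_c(T)/w+T^{-2}$, each suboptimal group has a time $s\in[m,N_c(T)]$ with*
$$
G_s+\sqrt{2\log(T-w+1)/s}\le\Delta+\delta.\tag{7}
$$

*Proof.* Use Markov's inequality and a union bound over at most $T^2$ pairs $(a,n)$. Outside an event of the stated probability, fewer than $w/2$ selections are suboptimal, and $W_{a,n}\le\sqrt{2Ln}$ for all optimal $a$ and all $n\le T$.

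Put $n_0=\lfloor w/(2m_*)\rfloor\ge w/(4m_*)$. Some optimal action is selected more than $n_0$ times in the last $w$ rounds. The last of these selections comes after initialization, and the action's index at that round is at most $\mu_*+2\sqrt{2L/n_0}\le\mu_*+\delta$. This bounds every index in that round, which gives (7). ∎

## B A Finite-Time Bound

In this appendix all constants are absolute, and $\eta=\tfrac12L^{-1/4}$.

*Proof of Theorem 2.*

**The crossing time concentrates.** Let $0<y<\Delta$ and $\nu=\nu(y)$. The steps of $ny-W_n$ are at most $\mu+y\le1$, so $\nu y-W_\nu\in(0,1]$. Wald's identities give $\mathbb EW_\nu=0$ and $\mathbb EW_\nu^2\le\psi(y)/4$. The standard deviation of $\nu y$ is therefore at most $\frac12\sqrt{\psi(y)}+\frac12\le\sqrt{\psi(y)}$. Hence
$$
\psi(y)\le1/y,\qquad\mathbb EF(y)=m\psi(y),\qquad\operatorname{Var}F(y)\le m\psi(y)/y^2.\tag{8}
$$

**Upper bound.** Let $u(y)=\max\{2L/(\Delta-y)^2,\,m\psi(y)\}$ and $s_1=\lfloor u(y)\rfloor+1$. Then $s_1>m$, and $b(r)\ge y$ for $r\ge s_1$. If $N_c(T)>s_1+2k$ and $t^\dagger\le s_1+k$, then (5) gives $G_r\ge y$ on $[s_1+k,s_1+2k]$. By Lemma 2,
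$$
\Pr(N_c(T)>s_1+2k)\le\Pr(t^\dagger>s_1+k)+\Pr(F(y)>s_1+k)+e^{-2ky^2}.
$$
Summing over $k\ge0$ and using (8),
$$
\mathbb EN_c(T)\le s_1+2\Big(1+\frac{\sqrt{u(y)}}y+1+\frac1{2y^2}\Big)
\le\Big(\sqrt{u(y)}+\frac1y\Big)^2+5.\tag{9}
$$
Given $y_0\in(0,\Delta)$, take $y=y_0+\eta(\Delta-y_0)$. Since $\psi$ is nonincreasing, $u(y)\le(1-\eta)^{-2}u(y_0)$. Since $s^*\ge2L/\Delta^2$, we also have $1/y\le1/(\eta\Delta)\le C\eta\sqrt{s^*}$ and $5\le C\eta s^*$. As $\inf_{y_0}u(y_0)=s^*$, (9) gives $\mathbb EN_c(T)\le(1+C\eta)s^*$.

**Lower bound.** Put $\gamma=\sqrt{m_*S/T}$. We may assume that $\eta$ and $\gamma$ are below a small absolute constant, since otherwise the claim is trivial. Apply Lemma 3 with $w=\lfloor T/2\rfloor$. By the upper bound, its exceptional probability is at most $C\gamma^2$. Set
$$
L'=\log(T/2),\qquad y^*=\Delta-\sqrt{2L/s^*}\in[0,\Delta).
$$
Since $s^*\le S$, we have $\delta\le C\gamma(\Delta-y^*)$.

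*Case 1: $y^*>\eta\Delta$.* Take $y\in(\eta\Delta,y^*)$. Then $2L/(\Delta-y)^2<s^*\le u(y)$, so $\mathbb EF(y)\ge s^*$. By (8),
$$
\mathbb E\Big(1-\frac{F(y)}{s^*}\Big)_+\le\mathbb E\Big(1-\frac{F(y)}{\mathbb EF(y)}\Big)_+\le\frac1{y\sqrt{s^*}}\le C\eta .
$$
At the time $s$ in (7), either $G_s<y$, which gives $s\ge F(y)$, or else $s\ge v:=2L'/(\Delta+\delta-y)^2$. Since $v\le s^*$, it follows that $\mathbb EN_c(T)\ge v-C(\eta+\gamma^2)s^*$. As $y\uparrow y^*$, the limit of $v$ is at least $(1-C\eta-C\gamma)s^*$.

*Case 2: $y^*\le\eta\Delta$.* Here $s_0\ge(1-\eta)^2s^*$. Apply (1) on each block $[2^i,2^{i+1})$. Outside an event of probability at most $(1+\log_2T)e^{-2\eta^2L}\le C\eta$, we have $V_r\ge-\eta\sqrt{2Lr}$ for all $r\le T$. Lemma 1(1) and (7) then give
$$
N_c(T)\ge\frac{(\sqrt{2L'}-\eta\sqrt{2L})^2}{(\Delta+\delta)^2}\ge(1-C\eta-C\gamma)s^*
$$
with probability at least $1-C\eta-C\gamma^2$. Taking expectations completes the proof. ∎

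*Proof of Corollary 1.* Take $s=2L/\Delta^2+2m/\Delta$ and $y=m/s<\Delta$. Then $m\psi(y)\le s$ by (8), and $s(\Delta-y)^2\ge s\Delta^2-2m\Delta=2L$. Thus
$$
2L/\Delta^2\le s^*\le2L/\Delta^2+2m/\Delta,\tag{10}
$$
which gives the first bound. For the second, the groups with $\Delta_c\le\sqrt{2KL/T}$ together cost at most $\sqrt{2KLT}$. Apply Theorem 2 and (10) to the others. ∎

*Proof of Corollary 2.* By (10), $m_*S=O(m\log T)=o(T)$ under both rules. Theorem 2 gives $R_{\rm share}\sim L\sum_c\Delta_c\phi_c(m/L)$. Applied to singletons, with (10), it gives $R_{\rm ind}\sim mL\sum_c2/\Delta_c$.

The function $\phi_c$ is nondecreasing, and $\phi_c(m/L)\to2/\Delta_c^2$ when $m/L\to0$, by (10). If $\sigma_c>0$, then (4) and the central limit theorem give $\psi_c(0+)=\infty$. Hence $\phi_c(x)>2/\Delta_c^2$ for every $x>0$, which proves the equivalence.

Finally, as $x\to\infty$, $\phi_c(x)/x\to\inf_{0<y<\Delta_c}\psi_c(y)=\psi_c(\Delta_c)$, because (4) is nonincreasing and left-continuous. ∎

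## C Exact Asymptotics

Constants may now depend on the instance.

### C.1 The greedy choice settles

**Lemma 4 (Settling).** *Suppose $\sigma>0$, and let $Z=\inf_sG_s$. Almost surely $Z<0$ and exactly one action $a^\circ$ of the group is selected infinitely often. Put*
$$
J=\sum_{a\ne a^\circ}n_a(\infty),\qquad D=-\sum_{a\ne a^\circ}W_{a,n_a(\infty)}.
$$
*For $0<\varepsilon\le1$,*
$$
\Pr(Z\ge-\varepsilon,\ J\ge j)\le C\varepsilon\big(\varepsilon+(j+1)^{-1/2}\big)\qquad(j\ge0),\tag{11}
$$
$$
\Pr(J>j)\le Cj^{-1}\log^2j\qquad(j\ge2).\tag{12}
$$
*Moreover $d=\mathbb ED$ is finite, and $D>0$ when $m\ge2$.*

*Proof.* The Berry–Esseen theorem gives $\Pr(W_k\ge-k\varepsilon)\le\frac12+C\varepsilon\sqrt k+C/\sqrt k$. Use (3) with $y=-\varepsilon$ and $z=e^{-1/n}$, for an integer $1\le n\le\varepsilon^{-2}$. The right side is at most $(1-z)^{-1/2}e^{C\varepsilon\sqrt n+C}\le C\sqrt n$. The left side is at least $e^{-1}n\Pr(\nu(-\varepsilon)\ge n)$. By monotonicity in $n$,
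$$
\Pr(\nu(-\varepsilon)\ge n)\le C(\varepsilon+n^{-1/2})\qquad\text{for all }0<n\le\infty.\tag{13}
$$

If $Z\ge-\varepsilon$, then $F(-\varepsilon)=\infty$. This has probability at most $C\varepsilon$, which proves (11) for $j=0$ and shows that $Z<0$ almost surely. Since $G_s\ge V_s/s\to0$, eventually $G_s>Y_s$, so the switches stop. The abandoned actions have final means at most $Z<0$ by Lemma 1(2). Hence $D>0$ when $m\ge2$.

Suppose $Z\ge-\varepsilon$ and $J\ge j\ge1$. By Lemma 1(3), one action has $\nu_a(-\varepsilon)=\infty$ and a different action has $\nu_{a'}(-\varepsilon)\ge j/m$. A union bound over pairs, independence and (13) prove (11).

If $J>j\ge m$, there is a switch at some time $s>j$. There $Y_s=G_s$, so
$$
Z=\inf_{r\ge s}G_r\ge\inf_{r\ge j}V_r/r .
$$
Take $\varepsilon=j^{-1/2}\log j$. By (1), the last infimum is below $-\varepsilon$ with probability at most $e^{-2\log^2j}$. Together with (11), this proves (12).

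Finally, (1) gives $\Pr(D>x)\le\Pr(J>x^{3/2})+me^{-2\sqrt x/m^2}$, which is integrable by (12). ∎

### C.2 A first-passage expansion

For a suboptimal group, define $\tau=\tau_L=\inf\{s\ge m:G_s<b(s)\}$. The argument for (6) also gives $\tau\le4s_0+m+1+H$.

**Lemma 5.** *As $L\to\infty$, $\Delta\,\mathbb E\tau_L=2L/\Delta+O(1)$. For a nonarithmetic group,*
$$
\Delta\,\mathbb E\tau_L=\frac{2L-\sigma^2}{\Delta}+\omega+2d+o(1).
$$
*In all cases, $\mathbb E\big[\tau+s_0;\,|\tau-s_0|>s_0/2\big]\to0$.*

*Proof.* If $\sigma=0$, then $\tau=\max\{m,\lfloor s_0\rfloor+1\}$ and the claims are immediate. Assume $\sigma>0$, and set $\varepsilon=s_0^{-1/2}\log s_0$ and $k=\lceil s_0^{3/4}\rceil$.

**The passage occurs near $s_0$.** Let $\mathcal G$ be the event that $|\tau-s_0|\le3k$ and $|V_s|\le\varepsilon s$ for all $s\ge s_0/2$. It can fail in three ways.

- The condition on $V$ fails with probability at most $2e^{-\log^2s_0}$, by (1).
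- If $\tau<s_0-k$, then $V_s<sb(s)\le-\Delta k\sqrt{s/s_0}/2$ for some $s<s_0$. This has probability at most $s_0e^{-\Delta^2k^2/(2s_0)}$.
- For the upper tail, apply Lemma 2 with $s=\lceil s_0\rceil+k$ and $y=b(s)\ge s_0^{-1/4}/C$. Since $F(y)>s$ forces some $\nu_a(y)>s/m$, we get $\Pr(\tau>s+k)\le me^{-2\lfloor s/m\rfloor y^2}+e^{-2ky^2}$.

Thus $\Pr(\mathcal G^c)$ decays faster than any power of $s_0$. All moments of $\tau/s_0$ are bounded, so $\mathbb E[(\tau+s_0)^2;\mathcal G^c]\to0$. This proves the last claim, and it lets us discard $\mathcal G^c$ in the expectations below.

**An exact identity.** Put $\mathcal E=\tau b(\tau)-V_\tau$, which is positive by Lemma 1(1). We have
$$
2\tau b(\tau)=2\Delta\sqrt\tau(\sqrt\tau-\sqrt{s_0})=\Delta(\tau-s_0)+\Delta(\sqrt\tau-\sqrt{s_0})^2 .
$$
Wald's identity gives $\mathbb EV_\tau=0$, so
$$
\Delta\,\mathbb E\tau=\frac{2L}\Delta+2\,\mathbb E\mathcal E-\frac1\Delta\,\mathbb E\frac{(V_\tau+\mathcal E)^2}{\tau}.\tag{14}
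$$

**Paths that may settle late contribute $o(1)$.** We claim that
$$
\mathcal E\le C\min\{k,J+1\}\qquad\text{on }\mathcal G.\tag{15}
$$
The bound $Ck$ follows directly from the definition of $\mathcal G$. Suppose $J<k$. At least one of the $J+1$ times $r\in[\tau-J-1,\tau-1]$ has $a_r=a^\circ$. For this $r$,
$$
rb(r)-V_r\le rG_r-V_r=\sum_{a\ne a^\circ}n_a(r)\big(G_r-\bar\xi_a(r)\big)\le J .
$$
The quantity $sb(s)-V_s$ increases by at most $2$ per step. Hence $\mathcal E\le3J+2$, which proves (15).

Summing (11) over $0\le j<k$ now gives
$$
\mathbb E[\mathcal E;\ \mathcal G,\ Z\ge-\varepsilon]\le C\varepsilon(\varepsilon k+\sqrt k)\longrightarrow0.\tag{16}
$$

**The remaining paths contribute the deficit and an overshoot.** Let $\mathcal G'=\mathcal G\cap\{Z<-\varepsilon\}$, so that $\Pr(\mathcal G')\to1$. On $\mathcal G'$ we have $G_s\ge-\varepsilon>Z$ for all $s\ge s_0/2$. The infimum $Z$ is therefore attained before $s_0/2$, and no switch occurs from then on. Consequently $J\le\lceil s_0/2\rceil$ and
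$$
(s-J)G_s=V_s+D\qquad(s\ge s_0/2).\tag{17}
$$
With $\chi=\tau(b(\tau)-G_\tau)$, this gives $\mathcal E=\chi+D+JG_\tau$ on $\mathcal G'$. Also by (17),
$$
|JG_\tau|\le C\varepsilon\min\{J,s_0\}+CD\min\{J/s_0,1\}.
$$
The first term has expectation $O(\varepsilon\log^3s_0)$ by (12). The expectation of the second tends to zero by dominated convergence. Combining this with (16),
$$
\mathbb E\mathcal E=d+\mathbb E[\chi;\mathcal G']+o(1).\tag{18}
$$
On $\mathcal G'$, the action $a^\circ$ attains both $G_{\tau-1}$ and $G_\tau$, and it has at least $s_0/3$ samples. Since $G_{\tau-1}\ge b(\tau-1)$,
$$
0<\chi\le\tau\big(b(\tau)-b(\tau-1)\big)+\tau(G_{\tau-1}-G_\tau)\le C .
$$
Thus $\mathbb E\mathcal E=O(1)$, and (15) gives $\mathbb E\mathcal E^2=O(k)=o(s_0)$.

Wald's second identity gives $\mathbb EV_\tau^2=\sigma^2\mathbb E\tau\sim\sigma^2s_0$. Since $\tau/s_0\to1$ uniformly on $\mathcal G$, the last expectation in (14) tends to $\sigma^2$. This proves the $O(1)$ statement.

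**The overshoot converges.** Assume the group is nonarithmetic. Let $Q_s=s(\Delta-G_s)_+^2/(2\Delta)$ for $s\ge m$, and $Q_s=0$ for $s<m$. Then $\tau$ is the first passage of $Q$ above $L/\Delta$.

Almost surely the identity in (17) holds for all large $s$. Hence $G_s\to0$ and $sG_s=V_s+D+o(1)$. Expanding the square,
$$
Q_s=\Big(\frac{s\Delta}2-V_s\Big)+\zeta_s,\qquad
\zeta_s-\frac{V_s^2}{2\Delta s}\longrightarrow-D\quad\text{almost surely}.
$$
The term in parentheses is the walk that defines $\omega$, and $\zeta_s$ is a function of $(V_s,G_s)$. The sequence $V_s^2/s$ is slowly changing, by the strong law and Kolmogorov's inequality. Adding an almost surely convergent sequence preserves this property.

By the nonlinear renewal theorem, $Q_\tau-L/\Delta$ converges in distribution to a law with mean $\omega/2$. On $\mathcal G'$,
$$
Q_\tau-\frac L\Delta=\chi\cdot\frac{2\Delta-G_\tau-b(\tau)}{2\Delta},
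$$
and the fraction tends to $1$ uniformly. Since $\chi$ is bounded on $\mathcal G'$, we get $\mathbb E[\chi;\mathcal G']\to\omega/2$. Substituting in (18) and (14) completes the proof. ∎

### C.3 From first passage to regret

*Proof of Theorem 1.* If $t^\dagger\le\tau_L$, then (5) gives $N_c(T)\le\tau_L$. The opposite event has probability at most
$$
\Pr(t^\dagger>s_0/2)+\Pr(\tau_L<s_0/2)=o(1/s_0).
$$
By (6) and the integrability of $t^\dagger+H$, it contributes $o(1)$. Thus $\mathbb EN_c(T)\le\mathbb E\tau_L+o(1)$.

For the reverse bound, apply Lemma 3 with $w=\lceil\sqrt T\rceil$. By (6), its exceptional probability is $O(L/\sqrt T)$. Define $L''$ by
$$
\sqrt{2L''}=\sqrt{2\log(T-w+1)}-2\delta\sqrt{s_0},
$$
so that $L''=L-o(1)$. If the time $s$ in (7) is at most $2s_0$, then $G_s+\sqrt{2L''/s}<\Delta$, and so $s\ge\tau_{L''}$. Hence $N_c(T)\ge\min\{\tau_{L''},2s_0\}$ outside the exceptional event. The last claim of Lemma 5 gives $\mathbb EN_c(T)\ge\mathbb E\tau_{L''}-o(1)$.

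Apply Lemma 5 at $L$ and $L''$, and sum over groups. The properties of $d_c$ come from Lemma 4. Setting every $m_c=1$ gives the expansion of $R_{\rm pool}$. ∎

*Proof of Proposition 1.*

**The deficit is a stopped sum.** Let $Z_a=\inf_nW_{a,n}/n$. Each $Z_a$ is negative by (13), and it is attained because $W_{a,n}/n\to0$. So the $Z_a$ are independent and atomless. By (2), $\Pr(Z_a\ge y)=q(y)$.

Put $Z_{-a}=\max_{a'\ne a}Z_{a'}$. Lemma 1(3) shows that $Z=\max_aZ_a$, and that an action with $Z_a<Z_{-a}$ receives at most $\nu_a(Z_{-a})<\infty$ samples. Its final mean is at most $Z_{-a}$ by Lemma 1(2), and equality has probability zero. It therefore receives exactly $\nu_a(Z_{-a})$ samples. The remaining action is $a^\circ$, and it has $\nu_a(Z_{-a})=\infty$. Thus
$$
d=m\,\mathbb E\,\ell(Z_{-1}),\qquad\ell(y)=\mathbb E[-W_{\nu(y)};\nu(y)<\infty].
$$
For $y<0$, put $z=e^{\theta y}$ in (2) and differentiate at $\theta=0+$, using monotone convergence. This gives $\ell=qB$, which is the stated formula.

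**The limit for large groups.** Let $\nu^+(y)=\inf\{n\ge1:W_n\ge ny\}$. The weak-inequality form of (3), applied to $-W$, gives $\mathbb E\nu^+(y)=1/q(y)$. Almost surely $\nu^+(y)=\nu^+(0)$ for all negative $y$ close enough to $0$. Wald's identity and bounded convergence then give
$$
|y|/q(y)=\mathbb E\big[W_{\nu^+(y)}-y\nu^+(y)\big]\longrightarrow h\qquad(y\uparrow0).
$$
Next, with $n=\lceil u/y^2\rceil$,
$$
|y|B(y)=\int_0^\infty\frac1{\sqrt{ny^2}}\,\mathbb E\Big[-\frac{W_n}{\sqrt n};\ \frac{W_n}{\sqrt n}<-\sqrt{ny^2}\Big]\,\mathrm du .
$$
By Cauchy–Schwarz and (1), the integrand is at most $\sigma u^{-1/2}e^{-u}$. By the central limit theorem, it converges to $\sigma(2\pi u)^{-1/2}e^{-u/(2\sigma^2)}$, whose integral is $\sigma^2$.

Hence $\ell(y)\to\sigma^2/h$ as $y\uparrow0$. Since $q\le1$ and $B$ is nondecreasing, $\ell$ is bounded. Finally, $Z_{-1}\to0$ in probability as $m\to\infty$, because $q(y)>0$ for every $y<0$. ∎

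## D Count Sharing with Inexact Groups

*Proof of Theorem 3.* We apply Lemma 1 to the uncentered rewards, and work on the event where the strong law holds for every action.

**Each group has a limiting mean.** If a group has finitely many switches, $G_s$ converges to the mean of its final action. Otherwise, every action that is selected infinitely often equals $a_s$ at infinitely many switches. Its empirical mean at those times is $Y_s$, so its true mean is $\lim_sY_s$. In both cases these actions have a common mean $\lambda_c$, and $G_s\to\lambda_c$.

For atomless laws, the variables $Z_a=\inf_n\overline X_{a,n}$ are almost surely distinct, as in the proof of Proposition 1. By Lemma 1(3) with $y=\max_{a\in\mathcal C_c}Z_a$, every action except the maximizer is selected finitely often.

**Inferior groups have logarithmic counts.** Let $\lambda=\max_c\lambda_c$, and suppose $\lambda_c<\lambda$. The largest index is at least $\lambda-o(1)$. Comparing with it at the last selection of group $c$ gives
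$$
\limsup_{T\to\infty}N_c(T)/\log T\le2/(\lambda-\lambda_c)^2 .
$$
Conversely, some group has at least $T/K$ selections by round $T$. Its last selection occurs at a round $t\ge T/K$, with index at most $\lambda+o(1)$. Comparing group $c$ with that index gives the matching lower bound. Thus, almost surely,
$$
N_c(T)/\log T\longrightarrow2/(\lambda-\lambda_c)^2.\tag{19}
$$

**The limits hold in expectation.** By (19), all but $O(\log T)$ selections go to actions of mean $\lambda$. Bounded convergence gives the limit of $R_{\rm share}(T)/T$.

Now suppose that no group mixes optimal and suboptimal actions. Then $\lambda=\mu_*$, and the pathwise regret of a suboptimal group is $(\mu_*-\lambda_c)N_c(T)+O(1)$. The centered reward sum of an optimal group is a martingale with increments in an interval of length one, so $\mathbb Et^\dagger\le1$ still holds by the Azuma–Hoeffding inequality. The bound (6) also holds, with $\Delta$ the smallest gap in the group and each $W_a$ centered at its own mean. It dominates $N_c(T)/\log T$ by an integrable variable. Dominated convergence and (19) complete the proof. ∎
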